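# How Much Can Boosting Gain from Multiple Sources?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-source and federated boosting algorithms such as MULTIBOOST evaluate their ensemble on all the data, but train each base classifier on a single source. We determine the worst-case statistical cost of this restriction. Suppose that $p\le 2^d$ identical sources hold $n$ examples each, the base class has VC-dimension $d$, and the edge is $\gamma$. Boosting on the merged sample has optimal error $\Theta(d/(\gamma^2np))$. We show that, with the restriction, the optimal error is $\Theta(d/(\gamma^2n))$, that of one source alone. This remains true when the weak learner exactly minimizes the weighted error, unless it is called $2^{\Omega(d)}$ times. With unlimited exact calls, the error improves by a factor $\Theta(\min\{p,1/\gamma\})$. For unequal samples and larger $p$, we show that sample sizes add in an $\ell_s$-norm, with $s$ of order $d/\gamma^2$ or $d$. We also determine the optimal error with a general weak learner for different sources with known non-atomic marginals. It is attained by a domain-weighted vote of separately trained classifiers.

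## 1 Introduction

Cortes, Mohri, Storcheus, and Suresh (2021) introduced MULTIBOOST, which learns from $p$ sources an ensemble weighted by the domain probabilities $\mathsf Q(k|x)$. In their Appendix J, they compare it with the alternative of boosting on each source separately and combining the results. They point to the case of identical sources: each separate model sees a $1/p$ fraction of the data, whereas MULTIBOOST trains one model on all of it. An experiment shows a benefit.

One part of MULTIBOOST, however, never sees all the data. Each base classifier is selected using a distribution over one sample $S_k$. The other samples affect that distribution and the step size, but their points do not take part in the selection. We call a booster with this property *source-wise*. Federated algorithms that train base classifiers on individual clients are also source-wise, because raw examples cannot be moved.

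*How much of the combined sample can a source-wise booster use?*

Let $\kappa=d/\gamma^2$. For $p\le2^d$ identical sources, each with $n\ge C\kappa$ examples, the optimal worst-case expected errors are the following, up to absolute constants.

| Access to the weak learner | Error |
|---|---|
| One source only (known) | $\kappa/n$ |
| Merged sample (known) | $\kappa/(np)$ |
| Source-wise, general weak learner, unlimited calls | $\kappa/n$ |
| Source-wise, exact weak learner, at most $2^{d/20}$ calls | $\kappa/n$ |
| Source-wise, exact weak learner, unlimited calls | $\kappa/(n\min\{p,1/\gamma\})$ |

The first two rows are due to Larsen and Ritzert (2022). To our knowledge, they were also the best upper and lower bounds available for source-wise boosting, which left a gap of a factor $p$. The last three rows close that gap. Our lower bounds allow the booster to read every labeled example, use unlimited computation, and return any function.

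Section 2 defines the scenario, Section 3 describes the algorithms, and Section 4 states the guarantees. Appendix A discusses previous work and the origin of the techniques. The proofs are in Appendices B–F.

## 2 Learning scenario

Let $c\colon\mathcal X\to\{\pm1\}$ be the target function. Source $k\in[p]$ provides a sample $S_k$ of $m_k\ge1$ points drawn i.i.d. from $\mathcal D_k$ and labeled by $c$. The samples are independent. We write $m=\sum_km_k$, $\mathcal L(\mathcal D,g)=\mathcal D(g\ne c)$, and $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ for $\lambda$ in the simplex $\Delta$. The domain probability $\mathsf Q(k|\cdot)$ is the density of $\mathcal D_k$ with respect to $\sum_l\mathcal D_l$. All maps are assumed measurable.

**Weak learning assumption.** The base class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is finite and has VC-dimension at most $d$. The edge of $h$ under a distribution $\nu$ is $e(\nu,h)=\mathbb E_\nu[ch]$. We assume that every $\nu$ admits an $h\in\mathcal H$ with edge at least $\gamma$. By the minimax theorem, this is equivalent to the existence of a distribution $\pi$ over $\mathcal H$ with
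$$c(x)\sum_h\pi_hh(x)\ge\gamma\qquad\text{for all }x.\tag{1}$$
A *weak learner* is a deterministic map $W$ from finitely supported distributions to $\mathcal H$ such that $e(\nu,W(\nu))\ge\gamma$. It is *exact* if $W(\nu)$ always maximizes the edge. The exact learners in our lower bounds break ties by a fixed order.

**Source-wise boosters.** A booster is a randomized algorithm that receives $d$, $\gamma$, and all the labeled samples. It accesses $\mathcal H$ by adaptive calls to $W$, and can evaluate the returned hypotheses anywhere. Whatever answers it receives, it halts with a function $g\colon\mathcal X\to\{\pm1\}$. It is *source-wise* if each query $\nu$ is supported on a single $S_k$.

MULTIBOOST with a common base class is source-wise. For each active source $k$, it finds the hypothesis with the largest edge under the distribution proportional to $\mathsf D_t(k,i)\mathsf Q(k|x_{k,i})$, where $\mathsf D_t$ denotes its example weights. A round therefore makes at most $p$ exact calls.

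**Effective sample size.** For $s\ge1$, define
$$M_s=\Big(\sum_{k\,:\,m_k\ge s}m_k^{\,s}\Big)^{1/s}.\tag{2}$$
This quantity is non-increasing in $s$, and $M_1=m$. If all sizes equal $n\ge s$, then $M_s=np^{1/s}$. An empty sum is zero, and division by zero gives $+\infty$.

**Range of parameters.** Throughout, we assume
$$d\ge d_0,\qquad 2^{-d/100}\le\gamma\le\tfrac12,\qquad\log m\le2^{d/100},\tag{3}$$
where $d_0$ is a sufficiently large absolute constant. Conditions of this type are customary in lower bounds for boosting. The letters $a$ and $C$ denote positive absolute constants, respectively small and large.

## 3 Algorithms

Let $K\ge1$ be the absolute constant of fact (F1) in Appendix B, and put $s(\theta)=\lceil16K^2d/\theta^2\rceil$.

**RELAY.** This algorithm is intended for very many identical sources and a weak learner with edge $\theta$. It visits disjoint groups of sources $G_1,\dots,G_T$ once each. In each group, it looks for a source that happens to hold enough of the currently difficult examples.

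```
RELAY(θ, ε, G_1, ..., G_T)
1  η ← θ/16;  F_0 ← 0
2  for t ← 1 to T do
3      each source in G_t keeps each example (x, y) independently with
           probability min{1, ε exp(η²(t−1) − η y F_{t−1}(x))}
4      if some source in G_t has kept at least s(θ) examples then
5          ν ← empirical distribution of the first s(θ) examples
               kept by the first such source
6          h_t ← W(ν)
7      else h_t ← 0
8      F_t ← F_{t−1} + h_t
9  return F_T / T
```

**HARVEST.** This algorithm is intended for an exact weak learner. For each $k$, it calls $W$ on the empirical distribution of every non-empty subsequence of the first $\lfloor m_k/2\rfloor$ examples of $S_k$. Let $\mathcal P$ consist of the answers and the constant functions $\pm1$. With $\operatorname{clip}$ denoting truncation to $[-1,1]$, define
$$\mathcal F=\operatorname{conv}\{\operatorname{clip}(64f):f\in\operatorname{conv}\mathcal P\},\qquad\mathcal G=\{\operatorname{clip}(2F/\gamma):F\in\mathcal F\}.\tag{4}$$
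HARVEST then merges the unused examples and runs the learner of Lemma 5 for the known class $\mathcal G$. This last step makes no call to $W$.

**SEPARATE.** This algorithm is intended for different sources with known marginals. It runs the booster of Larsen and Ritzert (2022) on each $S_k$ to obtain a classifier $f_k$. Without using any more labels, it returns
$$g\in\operatorname*{argmin}_{g'\colon\mathcal X\to\{\pm1\}}\ \max_{k\in[p]}\ m_k\mathcal D_k(g'\ne f_k).\tag{5}$$

## 4 Theoretical analysis

### 4.1 Identical sources

Here all sources have the same distribution $\mathcal D$. The upper bounds do not require knowledge of $\mathcal D$, and the lower bounds hold even when it is known.

**Theorem 1.** *Fix any sample sizes $m_1,\dots,m_p$.*

1. *There is a source-wise booster that makes $O(\gamma^{-2}\log(2m))$ calls and, for every instance and every weak learner, satisfies*
$$\mathbb E\,\mathcal L(\mathcal D,g)\le C\kappa/M_{C\kappa}.$$
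2. *For every source-wise booster, there are an instance with $|\mathcal H|\le2^d$ and a weak learner such that*
$$\mathbb E\,\mathcal L(\mathcal D,g)\ge a\min\{1,\kappa/M_{a\kappa}\}.$$
*If the booster makes at most $2^{d/20}$ calls, the weak learner can be chosen exact.*

By (3), the booster in the first statement makes fewer than $2^{d/20}$ calls. For equal sizes $n\ge C\kappa$, the optimal error is therefore of order
$$(\kappa/n)\,p^{-\Theta(1/\kappa)}.$$
Improving on a single source by a large factor $b$ takes $b^{\Theta(d/\gamma^2)}$ sources, whereas $b$ sources suffice when samples can be merged. If every source holds fewer than $a\kappa$ examples, the worst-case error is at least $a$ for every number of sources allowed by (3).

**Corollary 1.** *Run MULTIBOOST for $T\ge1$ rounds on $p$ identical sources with $n$ examples each, where $pT\le2^{d/20}$. For any step-size rule, its worst-case expected error is $\Omega(\min\{1,d/(\gamma^2n)\})$.*

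Indeed, it makes at most $pT$ calls, and $M_{a\kappa}=O(n)$. This is a worst-case statement and is compatible with gains on particular datasets.

The bound on the number of exact calls cannot be removed.

**Theorem 2.** *Fix any sample sizes $m_1,\dots,m_p$.*

1. *For every instance and every exact weak learner, HARVEST satisfies*
$$\mathbb E\,\mathcal L(\mathcal D,g)\le C\Big(\frac d{\gamma M_{Cd}}+\frac d{\gamma^2m}\Big).$$
2. *For every source-wise booster, with any number of calls, there are an instance with $|\mathcal H|\le2^d$ and an exact weak learner such that*
$$\mathbb E\,\mathcal L(\mathcal D,g)\ge a\min\Big\{1,\ \frac d{\gamma M_{ad}}+\frac d{\gamma^2m}\Big\}.$$

The first term is the cost of finding useful base classifiers, which must be done within sources. The second is the cost of combining them, for which all examples count. Only the second is quadratic in $1/\gamma$. Thus, for $p\le2^d$, the benefit of additional sources stops at about $1/\gamma$ sources.

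### 4.2 Different sources

For a target mixture $\lambda$, define
$$\omega(\lambda)=\sup\{\mathcal D_\lambda(R):m_k\mathcal D_k(R)\le\kappa\text{ for all }k\in[p]\}.\tag{6}$$
This is the largest target mass of a region in which no individual source expects more than $\kappa$ examples.

**Theorem 3.** *Let $\mathcal D_1,\dots,\mathcal D_p$ be any non-atomic distributions, known to the booster, and suppose that $\log p\le\kappa/512$.*

1. *For every $c$, $\mathcal H$ and weak learner, SEPARATE satisfies $\mathbb E\,\mathcal L(\mathcal D_\lambda,g)\le C\omega(\lambda)$ for all $\lambda\in\Delta$. Moreover, for some $\alpha\in\Delta$,*
$$g=\operatorname{sign}\Big(\sum_k\alpha_k\mathsf Q(k|\cdot)f_k\Big)$$
*almost everywhere on the set where the sum is non-zero.*
2. *For every $\lambda\in\Delta$ and every source-wise booster, there are $c$, $\mathcal H$ and a weak learner such that $\mathbb E\,\mathcal L(\mathcal D_\lambda,g)\ge a\,\omega(\lambda)$. If the booster makes at most $2^{d/20}$ calls, the weak learner can be chosen exact.*

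Thus, however the sources overlap, joint source-wise training with a general weak learner improves on the worst-case error of separate training by at most a constant factor. This holds even if the joint algorithm is told the target mixture.

## 5 Conclusion

Training each base classifier on one source can forfeit the entire statistical benefit of having several sources. An exact weak learner recovers a factor of up to $1/\gamma$, but only with exponentially many calls.

These results concern access to $\mathcal H$ through a weak learner, and do not restrict algorithms that search a known class in other ways. Two gaps remain. First, the indices of $M_s$ in our upper and lower bounds differ by constant factors, which matters when $\log p$ is much larger than $s$. Second, we have not determined the error attainable with between $2^{d/20}$ and $m^{O(d)}$ exact calls (see Appendix E.1).

## Contents of Appendix

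- A Previous work: more detailed discussion
- B Results used from the literature
- C Proof of the upper bound of Theorem 1
- D Proof of the lower bound of Theorem 1
- E Proof of Theorem 2
- F Proof of Theorem 3

## A Previous work: more detailed discussion

Larsen and Ritzert (2022) determined the sample complexity of boosting with one sample. Simpler algorithms that are optimal in expectation were given by Høgsgaard, Larsen, and Mathiasen (2024) and Høgsgaard and Larsen (2025). Da Cunha, Larsen, and Zou (2026) studied this sample complexity through the $\gamma$-VC dimension of the base class. In these works, a query may involve the whole sample.

The distributed booster of Balcan et al. (2012) sends examples to a center, which calls the weak learner. It retains the sample complexity of AdaBoost (Blum et al., 2021), but is not source-wise. Algorithms that exchange locally trained hypotheses are source-wise. They include those of Lazarevic and Obradovic (2001), PreWeak (Cooper and Reyzin, 2017), and AdaBoost.F (Polato et al., 2022). Theorem 1 separates the two approaches statistically. Joshi et al. (2026) also boost predictors that each come from one source, in a chain-of-thought setting where batches are collected adaptively. In our scenario the samples are fixed in advance.

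Combining separately trained predictors by distribution weights goes back to Mansour et al. (2008). Cortes, Mohri, Suresh, and Zhang (2021) used domain probabilities for that purpose. The upper bound of Theorem 3 is a triangle-inequality argument in this tradition. Its optimality among source-wise boosters is the new point.

Several of our techniques are borrowed:

- Random hypotheses that satisfy a weak learner without revealing the target appear in the lower bounds for parallel boosting of Karbasi and Larsen (2024) and Lyu et al. (2024). They restrict adaptivity, while we restrict the support of a query.
- The potential used for RELAY is that of MadaBoost (Domingo and Watanabe, 2000), with a drifting offset as in SmoothBoost (Servedio, 2003).
- Collecting hypotheses exhaustively and fitting on held-out data follows Hopkins et al. (2022). Boosting on the points where a reference hypothesis is correct is used by da Cunha, Høgsgaard, and Paudice (2026).
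- Lemma 5 is a variant of agnostic one-inclusion prediction (Haussler et al., 1994; Long, 1999), with a shattering argument like that of Larsen and Ritzert (2022). The $d/(\gamma^2m)$ lower bound is also essentially theirs. We reprove it for exact weak learners and our range of parameters.

## B Results used from the literature

For a class $\mathcal G$ and points $x_1,\dots,x_v$, let $\mathfrak R(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_ig(x_i)$, where the $\sigma_i$ are independent uniform signs.

**(F1)** There is an absolute constant $K\ge1$ such that every $\pm1$-valued class of VC-dimension at most $d+2$ has $\mathfrak R\le K\sqrt{dv}$ on every sequence of $v$ points (van der Vaart and Wellner, 1996). Taking convex hulls preserves $\mathfrak R$. Composing with an $L$-Lipschitz function multiplies it by at most $L$ (Ledoux and Talagrand, 1991).

**(F2)** Given one sample of size $n$, the majority of three AdaBoost classifiers trained on disjoint thirds has expected error at most $C\kappa/n$. It uses $O(\gamma^{-2}\log(2n))$ calls (Høgsgaard and Larsen, 2025).

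**(F3)** Given one sample of size $n$, the booster of Larsen and Ritzert (2022) has error at most $C(\kappa+\log(1/\delta))/n$ with probability at least $1-\delta$, for every $\delta\in(0,1)$. The booster does not depend on $\delta$.

**(F4)** Suppose that the target belongs to a class of VC-dimension at most $d'$. Apply any fixed rule returning a consistent member of the class to three independent samples of size $n$. The majority of the three answers has expected error at most $Cd'/n$ (Aden-Ali et al., 2024).

**(F5)** If $U\subseteq\{\pm1\}^n$ has VC-dimension $v$, the subgraph of the hypercube induced by $U$ has an orientation with all out-degrees at most $v$ (Haussler et al., 1994).

**(F6)** The range of a finite non-atomic $\mathbb R^p$-valued measure is compact and convex (Lyapunov's theorem). In particular, if the $\mathcal D_k$ are non-atomic and $b\in[0,1]$, every measurable $R$ has a subset $R'$ with $\mathcal D_k(R')=b\,\mathcal D_k(R)$ for all $k$.

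## C Proof of the upper bound of Theorem 1

We state the two lemmas for a general edge $\theta\in[\gamma,1]$, a class of VC-dimension at most $d+2$, and sample sizes $n_1,\dots,n_p$ with sum at most $m$. Put $s=s(\theta)$. A group of sources is *$\varepsilon$-good* if, when each example is kept independently with probability $\varepsilon$, some source in the group keeps at least $s$ examples with probability at least $1/2$.

**Lemma 1.** *Let $\varepsilon\in(0,1)$ and $T\ge512\,\theta^{-2}\log(1/\varepsilon)$. Suppose that $W$ always has edge at least $\theta$ and that $G_1,\dots,G_T$ are disjoint $\varepsilon$-good groups. Then the output $f$ of RELAY satisfies $\mathbb E\,\mathcal D(cf<\theta/64)\le8\varepsilon$.*

*Proof.* Let $\phi(u)=e^u$ for $u\le0$ and $\phi(u)=1+u$ for $u>0$, so that $\phi'(u)=\min\{1,e^u\}$. We have $\phi'(u+z)\le e^z\phi'(u)$ for $z\ge0$, and the reverse inequality for $z\le0$. Integrating gives, for $|v|\le1$,
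$$\phi(u+v)-\phi(u)\le\phi'(u)(e^v-1)\le\phi'(u)(v+v^2).\tag{7}$$
Define $u_t=\log\varepsilon+\eta^2t-\eta cF_t$ and $\Phi_t=\mathbb E_{\mathcal D}\,\phi(u_t)$. Then $\Phi_0=\varepsilon$, and round $t$ keeps $x$ with probability $\phi'(u_{t-1}(x))$.

Condition on the first $t-1$ rounds, which are independent of the samples in $G_t$. Let $\rho=\mathbb E_{\mathcal D}\,\phi'(u_{t-1})$, and let $\mu$ have density $\phi'(u_{t-1})/\rho$ with respect to $\mathcal D$. Call the round successful if it calls $W$.

Given which examples are kept, the kept examples are i.i.d. from $\mu$. The choice of the $s$ queried examples depends only on that information. By symmetrization and (F1),
$$\mathbb E[e(\mu,h_t)\mid\text{success}]\ge\theta-2K\sqrt{d/s}\ge\theta/2=8\eta.$$

Apply (7) with $v=\eta^2-\eta ch_t$. In a successful round, $v^2\le2\eta^2$, so the expected change of $\Phi$ is at most $\rho(\eta^2-8\eta^2+2\eta^2)=-5\rho\eta^2$. In an unsuccessful round, the change is at most $2\rho\eta^2$.

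If $\rho\ge\varepsilon$, the round succeeds with probability at least $1/2$, and the expected change is negative. If $\rho<\varepsilon$, it is at most $2\varepsilon\eta^2$. Hence $\mathbb E\,\Phi_T\le\varepsilon(1+2\eta^2T)$.

The assumption on $T$ gives $\log\varepsilon\ge-\eta^2T/2$. Wherever $cf<\theta/64=\eta/4$, we therefore have $u_T\ge\eta^2T/4$. By Markov's inequality,
$$\mathbb E\,\mathcal D(cf<\theta/64)\le\varepsilon\,\frac{1+2\eta^2T}{1+\eta^2T/4}\le8\varepsilon.\qquad\square$$

**Lemma 2.** *Let $M$ be the quantity (2) for the sizes $n_k$ and the index $s$. Suppose that $M\ge8\max_kn_k$ and $\varepsilon:=16s/M<1$. Then there are $T=\lceil512\,\theta^{-2}\log(1/\varepsilon)\rceil$ disjoint $\varepsilon$-good groups.*

*Proof.* A source with $n_k\ge s$ contains $s$ disjoint blocks of at least $n_k/(2s)$ examples. Since $\varepsilon n_k\le2s$, each block keeps an example with probability at least
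$$1-e^{-\varepsilon n_k/(2s)}\ge\varepsilon n_k/(4s).$$
The source thus keeps at least $s$ examples with probability at least $\beta_k=(\varepsilon n_k/(4s))^s$. We have $\beta_k\le1/2$ and
$$\sum_{k\,:\,n_k\ge s}\beta_k=(\varepsilon M/(4s))^s=4^s.$$

Scan these sources, closing a group as soon as its $\beta_k$ sum to at least one. Each group has sum at most $3/2$, so there are at least $\frac23(4^s-1)\ge2^s$ groups. Each succeeds with probability at least $1-1/e$. Finally, $\varepsilon\ge1/m$ and (3) give $T\le2^d\le2^s$. $\square$

*Proof of Theorem 1, statement 1.* Take $\theta=\gamma$ and $n_k=m_k$, so that $s=O(\kappa)$.

If $M_s<8\max_km_k$, apply (F2) to the largest source. Its expected error is $O(\kappa/\max_km_k)=O(\kappa/M_s)$.

Otherwise, put $\varepsilon=16s/M_s$. If $\varepsilon\ge1$, the claimed bound is trivial. If $\varepsilon<1$, Lemmas 1 and 2 show that the sign of the output of RELAY has expected error at most $128s/M_s$.

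Both algorithms make $O(\gamma^{-2}\log(2m))$ calls. The monotonicity of $M_s$ completes the proof. $\square$

## D Proof of the lower bound of Theorem 1

We hide random labels in a region where each source has few examples. On so few examples, some random *decoy* hypothesis always has a good edge. Set
$$N=2^{d-1},\qquad r=\lfloor1/\gamma\rfloor,\qquad s_0=\lfloor d/32\rfloor\,\lfloor1/(4\gamma^2)\rfloor.$$
Then $\kappa/512\le s_0\le\kappa/128$ and $\gamma\le1/r\le2\gamma$.

**Lemma 3.** *Let $n\le s_0$, and let $g_1,\dots,g_N$ be independent and uniform in $\{\pm1\}^n$. With probability at least $1-1/(32m)$, the following hold for all $w\in\mathbb R^n$, where $\sigma$ is uniform in $\{\pm1\}^n$:*
$$\Pr_\sigma\big[\langle w,\sigma\rangle>\max_l\langle w,g_l\rangle\big]\le2^{-d/2},\tag{8}$$
$$\max_l\langle w,g_l\rangle\ge\gamma\|w\|_1.\tag{9}$$

*Proof.* By Sauer's lemma, open halfspaces cut out at most $(2^n+1)^{n+1}\le2^{(s_0+1)^2}$ subsets of the cube. A subset of measure greater than $2^{-d/2}$ contains no $g_l$ with probability at most $\exp(-2^{d/2-1})$. By (3), the product of these two bounds is at most $1/(32m)$. The set in (8) contains no $g_l$, so (8) follows.

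We now deduce (9) from (8). Split $[n]$ into at most $d/32$ blocks of size at most $1/(4\gamma^2)$. For a block $B$, the variable $Z=\sum_{i\in B}w_i\sigma_i$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,
$$Z\ge\tfrac12\|w_B\|_2\ge\gamma\|w_B\|_1.$$
The blocks are independent, so $\langle w,\sigma\rangle\ge\gamma\|w\|_1$ with probability at least $16^{-d/32}>2^{-d/2}$. A failure of (9) would therefore contradict (8). $\square$

The next proposition covers both identical and different sources.

**Proposition 1.** *Let $u=8m$. Suppose that $\mathcal X$ is partitioned into cells $\mathcal X_0,\dots,\mathcal X_u$, with $\mathcal D_k(\mathcal X_i)=\varepsilon_k/u$ for all $i\ge1$ and all $k$, and that*
$$\sum_k\Pr[\operatorname{Bin}(m_k,\varepsilon_k)\ge s_0]\le1/16.\tag{10}$$
*For every $\lambda\in\Delta$ and every source-wise booster, there are $c$, a class with $|\mathcal H|\le2^d$, and a weak learner such that*
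$$\mathbb E\,\mathcal L(\mathcal D_\lambda,g)\ge\tfrac14\sum_k\lambda_k\varepsilon_k.$$
*If the booster makes at most $2^{d/20}$ calls, the weak learner can be chosen exact.*

*Proof.* **The instance.** All functions will be constant on cells, which we identify with their indices. On cell $0$, the target and all hypotheses equal $+1$. For $i\in[u]$, draw uniform signs $c(i),g_0(i),g_1(i),\dots,g_N(i)$ and a uniform index $J(i)\in[r]$, all independently.

The class $\mathcal H$ consists of the decoys $g_1,\dots,g_N$, followed by the $2r$ *informative* hypotheses
$$h_{j,\tau}(i)=\begin{cases}c(i)&\text{if }J(i)=j,\\ \tau g_0(i)&\text{otherwise,}\end{cases}\qquad j\in[r],\ \tau\in\{\pm1\}.$$
The average of the informative hypotheses is $c/r$ on $[u]$, so (1) holds. Also, $|\mathcal H|\le N+2r\le2^d$.

Let $W_0(\nu)$ be the first decoy with the largest edge among decoys. We consider two weak learners. The first returns $W_0(\nu)$ unless its edge is below $\gamma$. The second returns $W_0(\nu)$ unless an informative hypothesis has a strictly larger edge. In the remaining cases, both return the first best informative hypothesis. The second learner is exact.

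**A reference run.** Run the booster with the same samples and coins, but with answers from $W_0$. This run depends on $c$ only through the sampled labels. A fixed cell $i\ge1$ is sampled with probability at most $m/u=1/8$. Hence, at every fixed $x\notin\mathcal X_0$, the reference output errs with probability at least $7/16$.

It suffices to show that the real and reference runs differ with probability at most $1/8$. The real output then errs at every such $x$ with probability at least $1/4$. Integrating over $x$ and fixing a suitable realization of the instance gives the proposition.

Let $I_k\subseteq[u]$ be the set of non-zero cells met by $S_k$. Let $A$ be the event that, for all $k$, $|I_k|<s_0$ and the decoys restricted to $I_k$ satisfy (8) and (9). By (10), Lemma 3, and $p\le m$,
$$\Pr[A^c]\le1/16+1/32.$$
For a query $\nu$ supported on $S_k$, put $w_i=\nu(i)c(i)$ for $i\in I_k$. Then $e(\nu,h)=\nu(0)+\langle w,h|_{I_k}\rangle$.

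**The first learner.** On $A$, inequality (9) gives $e(\nu,W_0(\nu))\ge\nu(0)+\gamma(1-\nu(0))\ge\gamma$ for every permitted query. The two runs coincide on $A$, whatever the number of calls.

**The exact learner.** Condition on the samples, the coins, $c$, and the decoys, and suppose that $A$ holds. This fixes all queries of the reference run, while $J$ and $g_0$ remain random.

Fix one such query, supported on $S_k$, and one informative hypothesis $h$. The signs $z_i=c(i)h(i)$, $i\in I_k$, are independent with mean $1/r$. Their density with respect to the uniform distribution is $\prod_i(1+z_i/r)$. Its second moment is at most
$$(1+r^{-2})^{s_0}\le e^{d/32}.$$
If these signs were uniform, (8) would bound by $2^{-d/2}$ the probability that $h$ strictly beats every decoy. By the Cauchy–Schwarz inequality, the actual probability is at most $2^{-d/4}e^{d/64}\le2^{-d/5}$.

The runs can first differ only at a reference query where an informative hypothesis strictly beats every decoy. The conditional probability of this is at most $2r\cdot2^{d/20}\cdot2^{-d/5}\le1/32$. Adding $\Pr[A^c]$ gives at most $1/8$. $\square$

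*Proof of Theorem 1, statement 2.* For every integer $s\ge1$,
$$\sum_k\Pr[\operatorname{Bin}(m_k,\varepsilon)\ge s]\le\sum_{k\,:\,m_k\ge s}\binom{m_k}s\varepsilon^s\le\Big(\frac{e\varepsilon M_s}s\Big)^s.\tag{11}$$
Take $\mathcal X=\{0,\dots,u\}$ and all $\varepsilon_k$ equal to $\varepsilon=\min\{1,s_0/(4eM_{s_0})\}$. The sum in (10) is then at most $4^{-s_0}\le1/16$. Proposition 1 gives expected error at least $\varepsilon/4$. The statement follows from $s_0\ge\kappa/512$ and the monotonicity of $M_s$. $\square$

## E Proof of Theorem 2

### E.1 Upper bound

HARVEST may never obtain the hypotheses used in (1). We show that each of them has a substitute in $\operatorname{conv}\mathcal P$ that is correct at nearly every point where the original is correct.

**Lemma 4.** *For each $h\in\mathcal H$, there is a random $f_h\in\operatorname{conv}\mathcal P$, depending only on the first halves of the samples and on auxiliary coins, such that*
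$$\mathbb E\,\mathcal D\big(h=c\text{ and }cf_h<1/64\big)\le Cd/M_{Cd}.$$

*Proof.* Introduce a point $\bot$ at which $c$ and all hypotheses equal $+1$. Let $\mathcal X_h=\{h=c\}\cup\{\bot\}$. Replace every example on which $h$ errs by $\bot$. The first halves become i.i.d. samples of sizes $n_k=\lfloor m_k/2\rfloor$ from a distribution $\mathcal D_h$ on $\mathcal X_h$.

For $\nu$ on $\mathcal X_h$, let $W_h(\nu)$ be the constant $+1$ if $\nu(\bot)=1$, and $W(\nu(\cdot\mid\mathcal X))$ otherwise. Since $h=c$ on $\mathcal X_h$ and $W$ is exact, $W_h$ always has edge one. Its answers lie in $\mathcal H\cup\{+1\}$, which has VC-dimension at most $d+1$. On the empirical distribution of any subsequence of one transformed sample, its answer belongs to $\mathcal P$.

Let $s=s(1)=O(d)$, and let $M$ be the quantity (2) for the sizes $n_k$ and the index $s$. If $m_k\ge2s$, then $n_k\ge s$ and $n_k\ge m_k/3$. Hence $M\ge M_{2s}/3$, and it suffices to obtain
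$$\mathbb E\,\mathcal D_h(cf_h<1/64)\le Cd/M.$$

Suppose first that $M<8\max_kn_k$. The bound is trivial if $\max_kn_k<3$. Otherwise, let $f_h$ be the average of the answers of $W_h$ on three disjoint thirds of the largest transformed sample. Wherever their majority is correct, $cf_h\ge1/3$. Fact (F4) gives the bound.

Suppose next that $M\ge8\max_kn_k$. The bound is trivial if $16s/M\ge1$. Otherwise, let $f_h$ be the output of RELAY with $W_h$ and $\theta=1$. It belongs to $\operatorname{conv}\mathcal P$ because $0\in\operatorname{conv}\mathcal P$. Lemmas 1 and 2 give the bound. $\square$

The functions $f_h$ are used only in the analysis. The next lemma lets HARVEST compete with their combination without identifying them.

**Lemma 5.** *Let $\mathcal G$ be a known class of $[-1,1]$-valued functions. Suppose that $V\ge1$ and $\mathfrak R(\mathcal G)\le\sqrt{Vv}$ on every sequence of $v$ points. There is a learner that, from $n$ i.i.d. examples, has expected error at most*
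$$30\Big(\inf_{g\in\mathcal G}\mathcal D(g\ne c)+\frac V{n+1}\Big).$$

*Proof.* Fix $x_1,\dots,x_{n+1}$. For $y\in\{\pm1\}^{n+1}$ and integers $j\ge0$, define
$$\psi(y)=\min_{g\in\mathcal G}|\{i:g(x_i)\ne y_i\}|,\qquad U_j=\{y:\psi(y)\le2^jV\}.$$
If $U_j$ shatters $v$ coordinates, every sign pattern on them is matched by some $g\in\mathcal G$ with at most $2^jV$ exceptions. Thus
$$v-2^{j+1}V\le\sqrt{Vv}\le(V+v)/2,$$
which gives $v\le5\cdot2^jV$. By (F5), the graph induced by $U_j$ has an orientation $O_j$ with out-degrees at most $5\cdot2^jV$.

Orient each edge of the full cube according to $O_j$, for the least $j$ such that $U_j$ contains both endpoints. Consider a vertex $y$, and let $j$ be least with $y\in U_j$. Since $\psi$ changes by at most one along an edge, every edge at $y$ uses $O_j$ or $O_{j+1}$. The out-degree of $y$ is therefore at most
$$15\cdot2^jV\le30(\psi(y)+V).$$

The learner inserts the test point at a uniformly random position in the training sequence, and constructs this orientation from the unlabeled sequence. The known labels determine an edge, and the learner predicts according to its head. It errs exactly when the edge leaves the true label vector $y$.

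The full sequence is i.i.d. and independent of the insertion position. The expected error is thus the expected out-degree of $y$ divided by $n+1$. Finally, $\mathbb E\,\psi(y)\le(n+1)\inf_g\mathcal D(g\ne c)$. $\square$

*Proof of Theorem 2, statement 1.* Let $\pi$ satisfy (1), and define
$$B_h=\{h=c,\ cf_h<1/64\},\qquad F=\sum_h\pi_h\operatorname{clip}(64f_h)\in\mathcal F.$$
Pointwise, $c\cdot\operatorname{clip}(64f_h)\ge ch-2\cdot\mathbf 1_{B_h}$. Indeed, the right side is $-1$ unless $h=c$ and $cf_h\ge1/64$, in which case both sides equal one. Consequently,
$$cF\ge\gamma-2\sum_h\pi_h\mathbf 1_{B_h}.$$
The function $\operatorname{clip}(2F/\gamma)\in\mathcal G$ therefore equals $c$ wherever $\sum_h\pi_h\mathbf 1_{B_h}\le\gamma/4$. By Markov's inequality and Lemma 4,
$$\mathbb E\inf_{g\in\mathcal G}\mathcal D(g\ne c)\le\frac4\gamma\sum_h\pi_h\,\mathbb E\,\mathcal D(B_h)\le\frac{4Cd}{\gamma M_{Cd}}.$$

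The class $\mathcal P$ has VC-dimension at most $d+2$. By (F1), $\mathfrak R(\mathcal G)\le(128K/\gamma)\sqrt{dv}$. At least $m/2$ examples are unused, and they are independent of $\mathcal G$. Applying Lemma 5 conditionally on $\mathcal G$, with $V=(128K)^2\kappa$, completes the proof. $\square$

**Fewer calls.** Restricting HARVEST to subsequences of length at most $s=s(1)$ reduces the number of calls to $m^{O(d)}$. It multiplies the first term of the bound by at most $O(\log(2m))$.

Only the first case of Lemma 4 changes. Cut the largest transformed sample into $T=\lceil512\log(2m)\rceil$ pieces of size $n'=\lfloor\max_kn_k/T\rfloor$, and put $\varepsilon=2s/n'$. If $\varepsilon\ge1$, the bound is trivial. Otherwise, each piece is an $\varepsilon$-good group by Chebyshev's inequality, and Lemma 1 gives the bound $8\varepsilon=O(dT/M)$.

### E.2 Lower bound

*Proof of Theorem 2, statement 2.* It suffices to prove the lower bound for each term separately, truncated at one.

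**The first term.** Put
$$s=\lfloor d/4\rfloor,\qquad N'=2^{\lfloor d/2\rfloor},\qquad\varepsilon=\min\{1/r,\ s/(4eM_s)\}.$$
The domain consists of a point $0$ and $r=\lfloor1/\gamma\rfloor$ blocks of $8m$ points. Each block has mass $\varepsilon$, spread uniformly, and the remaining mass is at $0$. At $0$, all functions equal $+1$. On the blocks, let $c,g_1,\dots,g_{N'}$ be independent uniform sign functions.

For $j\in[r]$, $\tau\in\{\pm1\}$, and $f\in\{g_1,\dots,g_{N'},c\}$, let $h_{j,\tau,f}$ equal $f$ on block $j$ and $\tau$ on the other blocks. These hypotheses form $\mathcal H$, and there are at most $2r(N'+1)\le2^d$ of them. The average of the $h_{j,\tau,c}$ is $c/r$ on the blocks, so (1) holds. List the $h_{j,\tau,c}$ last, and let $W$ return the first maximizer.

Fix $j$. By (11), with probability at least $1-4^{-s}$, every source has fewer than $s$ examples in block $j$. Given this, with probability at least $1-m\exp(-N'2^{-s})$, every source $k$ has a decoy $g_{l(k)}$ that agrees with $c$ on those examples. By (3), the total failure probability is at most $1/8$.

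On this event, $h_{j,\tau,g_{l(k)}}$ agrees with $h_{j,\tau,c}$ on all of $S_k$ and precedes it in the list. The run thus coincides with a reference run in which the two entries $h_{j,\pm1,c}$ are deleted.

That reference run depends on $c$ in block $j$ only through the sampled labels. As in Proposition 1, the booster errs at each point of the block with probability at least $7/16-1/8\ge1/4$. Summing over $j$, its expected error is at least
$$\frac{r\varepsilon}4\ge a\min\Big\{1,\frac d{\gamma M_{ad}}\Big\}.$$

**The second term.** Fix vectors $g_1,\dots,g_N\in\{\pm1\}^{s_0}$ satisfying (9). Extend them by $+1$ at a point $0$, and let them form $\mathcal H$. By (9), the weak learning assumption holds for every $c$ with $c(0)=1$.

Draw $c$ uniformly on $[s_0]$. Spread mass $\varepsilon=\min\{1,s_0/(2m)\}$ uniformly on $[s_0]$, and put the rest at $0$. The class is fixed, so the answers of the exact learner with fixed tie-breaking depend on $c$ only through the sampled labels. Each point of $[s_0]$ is unsampled with probability at least $1-m\varepsilon/s_0\ge1/2$. The expected error is therefore at least $\varepsilon/4\ge a\min\{1,\kappa/m\}$.

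In both constructions, some realization of the random instance attains the bound. $\square$

## F Proof of Theorem 3

*Proof of statement 1.* Consider the set of vectors
$$\mathcal V=\big\{\big(m_k\mathcal D_k(g'\ne f_k)\big)_{k\in[p]}:g'\colon\mathcal X\to\{\pm1\}\big\}.$$
As a function of the set $\{g'=1\}$, this vector is a constant plus a non-atomic vector measure. By (F6), $\mathcal V$ is compact and convex, so the minimum in (5) is attained.

By the minimax theorem, there is $z\in\Delta$ such that the minimizer $g$ also minimizes
$$\sum_kz_km_k\mathcal D_k(g'\ne f_k)=\frac12\sum_kz_km_k-\frac12\int g'\sum_kz_km_k\mathsf Q(k|\cdot)f_k\ d\Big(\sum_l\mathcal D_l\Big).$$
This gives the stated form of $g$, with $\alpha_k$ proportional to $z_km_k$.

Let $Z=\max_km_k\mathcal L(\mathcal D_k,f_k)$. By (F3) and a union bound,
$$\Pr[Z>C(\kappa+\log p+t)]\le e^{-t}\qquad\text{for all }t>0.$$
Hence $\mathbb EZ=O(\kappa)$. The target $c$ is a candidate in (5), so $m_k\mathcal D_k(g\ne f_k)\le Z$ for all $k$. The error region $R=\{g\ne c\}$ therefore satisfies $m_k\mathcal D_k(R)\le2Z$ for all $k$.

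By (F6), $R$ has a subset whose mass under every $\mathcal D_k$ is $\min\{1,\kappa/(2Z)\}$ times that of $R$. This subset is admissible in (6). Thus, for all $\lambda$,
$$\mathcal D_\lambda(R)\le\max\{1,2Z/\kappa\}\,\omega(\lambda).$$
Taking expectations proves the statement. $\square$

*Proof of statement 2.* Choose $R$ admissible in (6) with $\mathcal D_\lambda(R)\ge\omega(\lambda)/2$. Put $b=1/(2048e^2)$ and $\varepsilon_k=b\,\mathcal D_k(R)$. By repeated use of (F6), $R$ contains $u=8m$ disjoint cells, each with mass $\varepsilon_k/u$ under every $\mathcal D_k$. Let $\mathcal X_0$ be the complement of their union.

Since $m_k\varepsilon_k\le b\kappa\le512\,b\,s_0$ and $p\le e^{s_0}$,
$$\sum_k\Pr[\operatorname{Bin}(m_k,\varepsilon_k)\ge s_0]\le e^{s_0}(512eb)^{s_0}=4^{-s_0}\le1/16.$$
Proposition 1 gives expected error at least $b\,\omega(\lambda)/8$, for both kinds of weak learner. $\square$

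## References

- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024. arXiv:2403.08831.
- M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. COLT, 2012.
- A. Blum, S. Heinecke, and L. Reyzin. Communication-aware collaborative learning. AAAI, 2021.
- J. Cooper and L. Reyzin. Improved algorithms for distributed boosting. Allerton, 2017.
- C. Cortes, M. Mohri, D. Storcheus, and A. T. Suresh. Boosting with multiple sources. NeurIPS, 2021.
- C. Cortes, M. Mohri, A. T. Suresh, and N. Zhang. A discriminative technique for multiple-source adaptation. ICML, 2021.
- A. da Cunha, M. M. Høgsgaard, and A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.
- A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
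- C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. COLT, 2000.
- D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.
- M. M. Høgsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. COLT, 2025. arXiv:2502.16462.
- M. M. Høgsgaard, K. G. Larsen, and M. E. Mathiasen. The many faces of optimal weak-to-strong learning. NeurIPS, 2024.
- M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. COLT, 2022.
- N. Joshi, R. Magen, N. Srebro, N. Tsilivis, and G. Vardi. Learning to think from multiple thinkers. arXiv:2604.24737, 2026.
- A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. ALT, 2024.
- K. G. Larsen and M. Ritzert. Optimal weak to strong learning. NeurIPS, 2022. arXiv:2206.01563.
- A. Lazarevic and Z. Obradovic. The distributed boosting algorithm. KDD, 2001.
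- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- P. M. Long. The complexity of learning according to two models of a drifting environment. Machine Learning, 1999.
- X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. SODA, 2024.
- Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation with multiple sources. NIPS, 2008.
- M. Polato, R. Esposito, and M. Aldinucci. Boosting the federation: cross-silo federated learning without gradient descent. IJCNN, 2022.
- R. A. Servedio. Smooth boosting and learning with malicious noise. JMLR, 2003.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
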